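# Zero, One, One and a Half, or Two: The Cost of a Quantifier in Linear HyperATL\* over Turn-Based Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperATL\* specifies hyperproperties whose paths are outcomes of games. Beutner and Finkbeiner showed that linear formulas with one ordinary path quantifier followed by $j$ strategy quantifiers can be model checked in $2j$-EXPSPACE, and they gave a game structure on which this is optimal. We classify this problem over every fixed finite turn-based game frame, with the formula and the labelling as input. If the frame has uncountably many paths, the problem is complete for $j$-, $(j+1)$-, $\lceil 3j/2\rceil$- or $2j$-EXPSPACE, and three patterns in the transition graph decide which. Otherwise it is in PSPACE. In particular, on a four-state game in which control passes once from one agent to another, a quantifier costs one and a half exponentials on average. The upper bounds extend to concurrent frames. The lower bounds extend to concurrent frames in which the successor state reveals the moves.

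**Keywords:** hyperproperties, multi-agent systems, model checking, game frames, alternating automata

## 1 Introduction

A hyperproperty [8] constrains several executions of a system at once. In a multi-agent system, executions result from the choices of the agents. The logic HyperATL\* of Beutner and Finkbeiner [3, 4] makes these choices part of the specification, using the strategy quantifiers of ATL\* [1]. For example,

$$\forall \pi_0.\ \langle\!\langle \{\mathit{admin}\}\rangle\!\rangle \pi_1.\ \Box\,(o_{\pi_0}\leftrightarrow o_{\pi_1})$$

says that the administrator can reproduce the outputs of any given execution, whatever the other agents do.

Nesting such quantifiers is expensive. The algorithm of [3] determinises an alternating automaton for each of them, at a cost of two exponentials. For one ordinary path quantifier followed by $j$ strategy quantifiers it runs in $2j$-EXPSPACE, and [3] proves a matching lower bound. The journal version [4] refines the analysis according to the quantifier prefix.

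The lower bound uses a game in which two players keep making choices forever. Now suppose that the administrator configures the system for as long as she likes and then hands it to a user for good. Both agents still make unboundedly many choices, and her quantifier has the shape $\exists\forall$. One might expect it to cost two exponentials again. We show that it costs one and a half.

**Fixed Frames.** A *frame* is a game structure without its labelling. We ask, for each turn-based frame, how hard model checking is on that frame. The answer depends on the order in which agents can take *fork edges*, that is, edges that are taken although another edge would have allowed a return to the same state. On frames with uncountably many paths, the height of the tower is exactly $j$, $j+1$, $\lceil 3j/2\rceil$ or $2j$ (Theorem 3). This identifies the frames on which the bound of [3] is optimal for all $j$, and improves it on all other turn-based frames.

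**Model Checking.** Our algorithm avoids determinising automata on infinite words. It tracks only the residual language of the inner formula, and lets each player maintain a bounded number of runs of a nondeterministic automaton. A separate counting argument shows that there are fewer residuals than the generic bound suggests.

**Contributions.**

- We classify model checking of linear formulas with an ordinary outermost quantifier over all fixed turn-based frames.
- We give algorithms that save up to $j$ of the $2j$ exponentials of [3]. They need at most one more exponential when the frame is part of the input.
- We prove matching lower bounds on every individual turn-based frame with uncountably many paths.

## 2 Preliminaries

Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-EXPSPACE consists of the problems decidable in space $\exp_d(\mathrm{poly}(n))$. Hardness refers to polynomial-time reductions. We write $u\otimes v$ for the letterwise pairing of two words of equal length.

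**Game Frames.** A *turn-based frame* $\mathcal F$ consists of a finite directed graph on a set $S$ of states, an initial state $s_0$, a finite set $\Xi$ of agents, and an owner in $\Xi$ for every state. Every state is reachable from $s_0$ and has a successor. The owner of a state chooses the successor and also owns the outgoing edges. A labelling $S\to 2^{AP}$ turns the frame into a game structure. A *component* is a strongly connected component.

**Linear HyperATL\*.** A *linear* formula has the form $Q_0\pi_0.\,Q_1\pi_1\cdots Q_j\pi_j.\ \psi$, where $\psi$ is an LTL formula over atoms $a_{\pi_i}$. Each $Q_i$ is $\langle\!\langle A\rangle\!\rangle$ or its dual $\neg\langle\!\langle A\rangle\!\rangle\neg$, for some $A\subseteq\Xi$.

Once the outer paths are fixed, $\langle\!\langle A\rangle\!\rangle\pi.\varphi$ holds if the agents in $A$ have strategies all of whose outcomes from $s_0$ satisfy $\varphi$ when bound to $\pi$. The strategies have perfect recall and may depend on the entire outer paths. The quantifiers $\exists=\langle\!\langle\Xi\rangle\!\rangle$ and $\forall=\langle\!\langle\emptyset\rangle\!\rangle$ are *simple*.

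The problem $\mathrm{MC}_j(\mathcal F)$ takes a labelling of $\mathcal F$ and a linear formula as above in which $Q_0$ is simple. It asks whether the formula holds.

**Arenas.** An *arena* is a frame with two players, Eve ($\exists$) and Adam ($\forall$). The arena of $\langle\!\langle A\rangle\!\rangle$ gives the states of $A$ to Eve and the others to Adam. The arena of the dual quantifier swaps the players. For an arena $H$ and an $\omega$-regular language $L\subseteq(\Sigma\times S)^\omega$, put

$$HL=\{v\in\Sigma^\omega \mid \text{Eve can force a play } p \text{ from } s_0 \text{ with } v\otimes p\in L\}.$$

These games are determined [17]. So if $L$ describes the path assignments that satisfy $\varphi$, and $H$ is the arena of $Q$, then $HL$ describes those that satisfy $Q\pi.\varphi$.

**Automata.** NBA stands for nondeterministic Büchi automaton, and all our NBAs are complete. An LTL formula has an NBA of exponential size [20].

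An alternating parity automaton (APA) has positive Boolean formulas over states as its initial condition and its transitions. In the acceptance game on a word, Eve resolves disjunctions and Adam resolves conjunctions. Eve wins if the least colour seen infinitely often is even.

An APA is *$m$-narrow* if its states are strings of at most $m$ bits, its formulas and colours can be written down in space $m$, and at most $m$ states are reachable after reading any one finite word.

**Lemma 1.** *The language of an $m$-narrow APA with three colours, and its complement, have NBAs with $2^{\mathrm{poly}(m)}$ states that can be explored in space $\mathrm{poly}(m)$.*

*Proof.* For APAs with $O(m)$ states this is the standard removal of alternation [15, 18], which works letter by letter on the transition formulas. In general, the NBA also stores the sorted list of currently reachable states. It renames the $i$th entry to $(i,c)$, where $c$ is its colour, and applies the standard construction to the renamed formulas over these $3m$ states. ∎

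## 3 Chains in Game Frames

We now define the patterns on which the complexity depends.

**Definition 2.** An edge $(s,t)$ is a *fork edge* if $s$ has a successor $t'\neq t$ from which $s$ is reachable. A *chain* is a sequence of fork edges that occur in this order, not necessarily consecutively, on some path. Edges may repeat. A chain is

- *early* if it has the form $e_1e_2e_3$, and $e_1,e_2$ have different owners;
- *late* if it has the form $e_1e_2e_3$, and $e_2,e_3$ have different owners;
- *double* if it has the form $e_1e_2e_3e_4$, the edges $e_1,e_2$ have different owners, and so do $e_3,e_4$.

A frame is *flat* if no fork edge lies on a cycle.

A frame is flat exactly if each component is a single state or a simple cycle, and hence exactly if it has countably many infinite paths. A double chain contains an early and a late chain. All these properties can be tested in polynomial time.

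A frame has a chain of one of the three kinds if and only if one of its arenas does. Indeed, any two pairs of distinct agents can be split by one coalition, because a graph with two edges is bipartite.

**Theorem 3.** *Let $\mathcal F$ be a turn-based frame and $j\ge1$. If $\mathcal F$ is flat, then $\mathrm{MC}_j(\mathcal F)$ is in PSPACE. Otherwise it is $h(j)$-EXPSPACE-complete, where*

$$h(j)=\begin{cases} j & \text{if } \mathcal F \text{ has no late chain,}\\ j+1 & \text{if } \mathcal F \text{ has a late chain but no early chain,}\\ \lceil 3j/2\rceil & \text{if } \mathcal F \text{ has a late and an early chain but no double chain,}\\ 2j & \text{if } \mathcal F \text{ has a double chain.}\end{cases}$$

**Examples.** All four cases occur with two agents and at most four states. Let $C$ have the edges $p\to p$, $p\to p'$ and $p'\to p$, with both states owned by agent 1.

| Frame | Owners along chains | $h(j)$ |
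|---|---|---|
| $C$ | $1^*$ | $j$ |
| *Abort:* as $C$, but agent 2 owns $p'$ and may also move to a sink | $1^*$ or $1^*2$ | $j+1$ |
| *Handover:* $C$ with an edge from $p$ into a copy of $C$ owned by agent 2 | $1^*2^*$ | $\lceil 3j/2\rceil$ |
| *Restart:* Handover with an edge from the copy back to $p$ | $\{1,2\}^*$ | $2j$ |

**Concurrent Frames.** In the multi-stage concurrent structures of [3], a vector of moves determines the successor, and agents see the current moves of earlier stages. In each state, identify two moves of an agent if exchanging them never changes the successor. Call the frame *transparent* if, after this identification, distinct move vectors in the same state lead to distinct successors.

The arena of $\langle\!\langle A\rangle\!\rangle$ now divides each step into $|\Xi|$ edges. The agents move one at a time, ordered by stage, with the members of $A$ first within each stage. We say that the frame has a kind of chain if one of its arenas does, and that it is flat if all its arenas are.

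**Corollary 4.** *The upper bounds of Theorem 3 hold for all concurrent frames. The lower bounds hold for all transparent ones.*

We prove the upper bounds in Section 4 and the lower bounds in Section 5. Details are in the appendix.

## 4 HyperATL\* Model Checking without Double Chains

As in [3], we eliminate quantifiers from the inside out. We maintain NBAs for the current language and for its complement.

Fix an arena $H$ without double chains and a language $L\subseteq(\Sigma\times S)^\omega$. Let $\mathcal B_\exists$ and $\mathcal B_\forall$ be NBAs with at most $n$ states for $L$ and its complement. Polynomials may depend on $H$ and $\Sigma$. Put $W=|S|^{|S|}$.

**Lemma 5.** *Fix a starting state, a finite or infinite length, and a strategy of one player. At most $W$ paths of this length are consistent with the strategy and contain no fork edge of the opponent. Likewise, at most $W$ paths of this length contain no fork edge at all.*

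For a state $s$, a finite word $x$ over $\Sigma\times S$, and $v\in\Sigma^\omega$, let $V_s(x,v)\in\{0,1\}$ indicate whether Eve can force a play $p$ from $s$ with $x(v\otimes p)\in L$. This value depends on $x$ only through the *residual* $x^{-1}L=\{y\mid xy\in L\}$.

Let $r(L)$ be the number of residuals. Let $c(L)$ be the number of distinct sets $\{x\mid xy\in L\}$ as $y$ ranges over infinite words. Both numbers are at most $2^n$.

We use two sets of states, both closed under successors:

- $S_0$ contains the states from which no path has a fork edge.
- $S_1$ contains the states from which no path has fork edges of both players.

### 4.1 Eliminating a Quantifier

**Trackers.** A *tracker* is a deterministic automaton over $\Sigma\times S$ without an acceptance condition. Its states are pairs $I=(I_\exists,I_\forall)$ of nonempty sets of states of $\mathcal B_\exists$ and $\mathcal B_\forall$. If it reaches $I$ on $x$, then $\mathcal B_\exists$ must accept exactly $x^{-1}L$ from $I_\exists$, and $\mathcal B_\forall$ must accept exactly the complement from $I_\forall$.

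The subset construction is a tracker. Two of its states $I,I'$ represent the same residual exactly if no word is accepted from both $I_\exists$ and $I'_\forall$, and none from both $I'_\exists$ and $I_\forall$. This can be tested in polynomial time. A graph search that keeps one pair for each residual thus builds a *minimal tracker*, with $r(L)$ states, in time $\mathrm{poly}(n,r(L))$.

**Zones.** The *zones* of $H$ are the set $S_1$ and the components outside $S_1$. A path changes zones only finitely often. Within one zone, a path has fork edges of at most one player. For $S_1$ this holds by definition. In a component, fork edges of both players could be repeated to form a double chain.

**The Automaton.** We define an APA $\mathcal A$ over $\Sigma$ with states $(s,I,\bar q_\exists,\bar q_\forall,J)$. Here $s\in S$, and $I$ is a tracker state, which is omitted if $s\in S_1$. For each player $P$, the tuple $\bar q_P$ has $W$ *slots*, each holding a state of $\mathcal B_P$. The player $J$ is the *judge*. A letter $\sigma$ is processed as follows.

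1. Eve and then Adam advance each of their slots along a transition on $(\sigma,s)$. The tracker, if present, reads $(\sigma,s)$.
2. The owner of $s$ chooses the next state $t$.
3. If $t$ is in the same zone, Adam becomes the judge when $(s,t)$ is one of his fork edges. For other edges within the zone, the judge is unchanged.
4. If $t$ is in a new zone, there is a *reset*: Eve becomes the judge, and each player $P$ refills all of $P$'s slots with states from $I_P$.

If Eve is the judge, the colour is $0$ when one of her slots is accepting, and $1$ otherwise. If Adam is the judge, it is $1$ when one of his slots is accepting, and $2$ otherwise. The judge is eventually constant, and wins exactly if one of the judge's slots carries an accepting run after the last reset.

Let $\mathcal A[x,s]$ be $\mathcal A$ started with a reset in $s$, using the tracker state reached on $x$.

**Proposition 6.** *$\mathcal A[x,s]$ accepts $v$ if and only if $V_s(x,v)=1$. In particular, $\mathcal A[\varepsilon,s_0]$ accepts $HL$. With the minimal tracker, $\mathcal A[\varepsilon,s_0]$ is $\mathrm{poly}(n,r(L))$-narrow. If $H$ has no late chain, then with the subset tracker it is $\mathrm{poly}(n)$-narrow.*

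### 4.2 Counting Residuals

With the estimate $r(L)\le2^n$ alone, the minimal tracker would still cost two exponentials per quantifier. We therefore bound $r(HL)$ directly.

For $Z\subseteq S$, write $v\sim_Z v'$ if $V_s(x,v)=V_s(x,v')$ for all $s\in Z$ and all $x$. Let $c_Z$ be the number of classes of $\sim_Z$.

**Lemma 7.** *Suppose that no path from $s_0$ that ends outside $Z$ has fork edges of both players. Then*

$$\log_2 r(HL)\le c_Z\cdot\big(|S|\,r(L)+1\big)^{2W}.$$

Taking $Z=S_1$ and $Z=S_0$ gives the following bounds.

**Proposition 8.** *We have $r(HL)\le\exp_2(\mathrm{poly}(n))$. If $H$ has no early chain, then both $r(HL)$ and $c(HL)$ are at most $2^{\mathrm{poly}(r(L),c(L))}$.*

The first bound explains the factor $3/2$. After one quantifier, the NBAs may be doubly exponential in $n$, but the number of residuals is also only doubly exponential. The next quantifier therefore costs a single exponential.

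**Theorem 9.** *Let $j\geq1$. For a turn-based frame $\mathcal F$, the problem $\mathrm{MC}_j(\mathcal F)$ is in*

1. *$j$-EXPSPACE if $\mathcal F$ has no late chain;*
2. *$(j+1)$-EXPSPACE if $\mathcal F$ has no early chain;*
3. *$\lceil3j/2\rceil$-EXPSPACE if $\mathcal F$ has no double chain;*
4. *PSPACE if $\mathcal F$ is flat, even when $j$ is part of the input.*

*Bounds 1–3 hold with one more exponential if a frame of the stated kind is part of the input.*

## 5 Lower Bounds for Every Non-Flat Frame

**Theorem 10.** *For every non-flat turn-based frame $\mathcal F$ and every $j\ge1$, the problem $\mathrm{MC}_j(\mathcal F)$ is $h(j)$-EXPSPACE-hard. This holds for the fixed labelling that gives each state its own proposition.*

Here we cannot design the game structure, and one of the agents may be able to do no more than choose when to leave a loop. We therefore put all data on $\pi_0$, which spells a computation addressed by Stockmeyer's nested counters [19]. Every other path serves only to point at positions of $\pi_0$, through the times at which it takes the edges of a chain.

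Two counters are compared by descending into both, which takes two pointers per level. The pointers of one path must run from left to right. A double chain supplies four usable pointers. Early and late chains supply three each, provided that they are used in turn. Appendix B gives the construction.

## 6 Related Work

**Strategic Hyperproperties.** The closest results are those of Beutner and Finkbeiner [3, 4], whose bounds are worst cases over all structures. We take from [3] the scheme of simulating a quantifier inside an alternating automaton, the $2j$-EXPSPACE upper bound, and the LTL comparison of an address with a marked later address. Their algorithms for strategy sharing [5] and for a fragment of Hyper Strategy Logic [6] also spend two exponentials per quantifier or block. The height $j$ is the known worst case for HyperLTL with $j$ alternations [11].

**Restricted Structures.** Bonakdarpour and Finkbeiner [7] showed that HyperLTL model checking is in PSPACE on tree-shaped and acyclic frames. Describing the paths of a flat structure by loop counts is a standard technique (see, e.g., [9]), and our flat case is a routine use of it. Alur and La Torre [2] lower the cost of LTL games by restricting the winning condition instead of the arena.

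**Automata.** Following boundedly many runs at once is the idea behind the width of an automaton [14]. Our zones resemble the partition of a hesitant alternating automaton [16]. Counting classes of prefixes and suffixes across a cut is familiar from communication complexity [13].

## 7 Conclusion

On a fixed turn-based frame, a quantifier of a linear HyperATL\* formula asymptotically costs zero, one, one and a half, or two exponentials. The chains of the frame determine which.

The completeness results need a simple outermost quantifier. For $k\ge2$ arbitrary quantifiers on a non-flat frame, Theorem 3 gives $h(k-1)$-EXPSPACE-hardness and, after adding a dummy quantifier, membership in $h(k)$-EXPSPACE. We have not determined the exact class in that case. We have also not classified non-linear formulas, the parallel composition of quantifiers from [3], or concurrent frames that are not transparent.

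## References

1. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM*, 2002.
2. R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *LICS*, 2001.
3. R. Beutner, B. Finkbeiner. A temporal logic for strategic hyperproperties. *CONCUR*, 2021. arXiv:2107.02509.
4. R. Beutner, B. Finkbeiner. HyperATL\*: A logic for hyperproperties in multi-agent systems. *LMCS* 19(2), 2023.
5. R. Beutner, B. Finkbeiner. On alternating-time temporal logic, hyperproperties, and strategy sharing. *AAAI*, 2024.
6. R. Beutner, B. Finkbeiner. Hyper Strategy Logic. *AAMAS*, 2024.
7. B. Bonakdarpour, B. Finkbeiner. The complexity of monitoring hyperproperties. *CSF*, 2018.
8. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.*, 2010.
9. N. Decker, P. Habermehl, M. Leucker, A. Sangnier, D. Thoma. Model-checking counting temporal logics on flat structures. *CONCUR*, 2017.
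10. J. Ferrante, C. W. Rackoff. *The Computational Complexity of Logical Theories*. Springer, 1979.
11. B. Finkbeiner, M. N. Rabe, C. Sánchez. Algorithms for model checking HyperLTL and HyperCTL\*. *CAV*, 2015.
12. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. *POPL*, 1980.
13. J. Hromkovič. *Communication Complexity and Parallel Computing*. Springer, 1997.
14. D. Kuperberg, A. Majumdar. Width of non-deterministic automata. *STACS*, 2018.
15. O. Kupferman, M. Y. Vardi. Weak alternating automata and tree automata emptiness. *STOC*, 1998.
16. O. Kupferman, M. Y. Vardi, P. Wolper. An automata-theoretic approach to branching-time model checking. *J. ACM*, 2000.
17. D. A. Martin. Borel determinacy. *Ann. of Math.*, 1975.
18. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.*, 1984.
19. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
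20. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.*, 1994.

## A Additional Material for Section 4

### A.1 Correctness of the Automaton

**Proof of Lemma 5.** A state on a cycle has a successor from which it is reachable again, and all its other edges are fork edges. So it has at most one edge that is not a fork edge.

Two distinct paths of the stated kind therefore first separate at a state that lies on no cycle. A path visits such a state at most once. It is thus determined by a function $S\to S$ that records its choices at these states, and there are $W$ such functions. ∎

**Proof of Proposition 6.** Fix $x$, $s$ and $v$. Let $P$ be the winner of the game that defines $V_s(x,v)$, with winning strategy $f$. We show that $P$ wins the acceptance game.

In $H$, player $P$ follows $f$. At each reset, consider the set $K$ of infinite continuations that stay in the current zone, are consistent with $f$, and contain no fork edge of the opponent. By Lemma 5, $|K|\le W$.

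Each member of $K$ completes a play won by $P$. By the tracker property, $\mathcal B_P$ has an accepting run from $I_P$ on the remaining input paired with that member. Player $P$ reserves one slot for each member of $K$ and follows this run in the slot for as long as the play follows the member. All other choices are arbitrary.

Consider the last zone of the resulting play and its eventual judge $J$.

- Suppose $J\neq P$. The play in $H$ is consistent with $f$, so $\mathcal B_J$ has no accepting run from $I_J$ on the word read since the last reset. Hence $J$ loses.
- Suppose $J=P$. Then the play has no fork edge of the opponent in the last zone. If $P$ is Eve, this follows from rule 3. If $P$ is Adam, the play has one of his fork edges in the zone, and hence none of Eve's. So the continuation belongs to $K$, and its slot is accepting.

In both cases $P$ wins.

For each tracker state there are at most $2|S|n^{2W}$ automaton states, and all formulas have size $\mathrm{poly}(n)$. This proves the claim for the minimal tracker.

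Now assume that $H$ has no late chain. A fork edge with target outside $S_1$ would begin a late chain. So a path that ends outside $S_1$ has no fork edge, and there are at most $W$ such paths of each length from $s_0$. The input prefix and the path determine the tracker state. Hence at most $W$ tracker states occur after any given prefix. Each takes $2n$ bits, and its successors are computed on demand. ∎

### A.2 The Number of Residuals

For $u\in\Sigma^\ell$, consider the finite game tree of all paths from $s_0$ with $\ell$ edges. Write a leaf as $as$, with $a\in S^\ell$ and $s\in S$. Splitting and combining strategies at depth $\ell$ shows:

> (∗) $uv\in HL$ if and only if Eve wins this finite game when each leaf $as$ has payoff $V_s(u\otimes a,v)$.

**Proof of Lemma 7.** Call a leaf $as$ *open* if $s\notin Z$. Its *type* is the pair $(s,(u\otimes a)^{-1}L)$. Let $T$ be the set of all pairs of a state and a residual, so $|T|=|S|\,r(L)$. A suffix $v$ divides $T$ into the set $T_1(v)$ of types with payoff $1$ and the set $T_0(v)$ of types with payoff $0$. These sets do not depend on $u$.

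Below, $\alpha$ and $\beta$ range over subsets of $T$ of size at most $W$. For a class $C$ of $\sim_Z$, define a game $\Gamma_u(C,\alpha,\beta)$ on the same tree:

- A leaf that is not open has the payoff that it has for all $v\in C$.
- An open leaf whose path has no fork edge of Adam is won by Eve exactly if its type is in $\alpha$.
- An open leaf whose path has a fork edge of Adam is won by Adam exactly if its type is in $\beta$.

We claim that for all $v\in C$,

$$uv\in HL\iff\exists\alpha\subseteq T_1(v)\ \ \forall\beta\subseteq T_0(v):\ \text{Eve wins }\Gamma_u(C,\alpha,\beta).$$

Suppose that Eve wins the game in (∗) with a strategy $f$. Let $\alpha$ consist of the types of those open outcomes of $f$ that have no fork edge of Adam. Then $\alpha\subseteq T_1(v)$, and $|\alpha|\le W$ by Lemma 5. All open outcomes of $f$ have types in $T_1(v)$, so they avoid every $\beta\subseteq T_0(v)$. Thus $f$ wins all the required games.

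Suppose instead that Adam wins the game in (∗) with a strategy $g$. Let $\beta$ consist of the types of those open outcomes of $g$ that have a fork edge of Adam. By assumption, these outcomes have no fork edge of Eve. Hence $|\beta|\le W$, and $\beta\subseteq T_0(v)$. All open outcomes of $g$ have types in $T_0(v)$, so they avoid every $\alpha\subseteq T_1(v)$. Thus $g$ wins $\Gamma_u(C,\alpha,\beta)$ for every such $\alpha$. This proves the claim.

By the claim, the residual $u^{-1}HL$ is determined by the table of winners of the games $\Gamma_u(C,\alpha,\beta)$. The table has at most $c_Z(|T|+1)^{2W}$ entries, and its index set does not depend on $u$. ∎

**Proof of Proposition 8.** For $s\in S_1$, the initial condition of $\mathcal A[x,s]$ is a Boolean combination of states without a tracker component. There are at most $2|S|n^{2W}$ such states. By Proposition 6, the set of those that accept $v$ determines the $\sim_{S_1}$-class of $v$. So $c_{S_1}\le2^{\mathrm{poly}(n)}$.

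A path with fork edges of both players that ends outside $S_1$ extends to a path with a double chain. Hence Lemma 7 applies with $Z=S_1$. Together with $r(L)\le2^n$, it gives the first bound.

Now assume that there is no early chain. Then Lemma 7 applies with $Z=S_0$. From each $s\in S_0$ there are at most $W$ infinite paths $p$. The sets $\{x\mid x(v\otimes p)\in L\}$ for these paths determine $V_s(\cdot,v)$. So $c_{S_0}\le c(L)^{W|S|}$, which gives the bound on $r(HL)$. Finally, (∗) yields $c(HL)\le c_S\le2^{|S|\,r(L)}$. ∎

### A.3 Upper Bound Proof

**Proof of Theorem 9.** Let $L_0$ be the language of $\psi$ over $S^{j+1}$, and let $L_i$ result from eliminating the $i$ innermost quantifiers. Let $n_i$ bound the sizes of the two NBAs that we construct for $L_i$, and put $r_i=r(L_i)$ and $c_i=c(L_i)$. Write $E_d$ for the quantities bounded by $\exp_d$ of a polynomial in the input size. Then $n_0\in E_1$ and $r_0,c_0\in E_2$.

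Put $m_i=n_i$ in case 1, and $m_i=n_ir_i$ in cases 2 and 3. By Proposition 6 and Lemma 1, we have $n_{i+1}\le2^{\mathrm{poly}(m_i)}$, and the new NBAs can be explored in space $\mathrm{poly}(m_i)$.

We store the NBAs for $L_0,\dots,L_{j-1}$ explicitly. We then test on the fly whether some path of $\mathcal F$ lies in $L_j$ or, if $Q_0=\forall$, in its complement. The total space is polynomial in $\max_{i<j}m_i$.

*Case 1.* Induction gives $m_i\in E_{i+1}$.

*Case 2.* Proposition 8 gives $r_i,c_i\in E_{i+2}$. By induction, $n_i,m_i\in E_{i+2}$ as well.

*Case 3.* Suppose that $n_i\in E_d$. Then $m_i\in E_{d+1}$, and so $n_{i+1}\in E_{d+2}$. By Proposition 8, also $r_{i+1}\in E_{d+2}$. Hence $m_{i+1}\in E_{d+2}$ and $n_{i+2}\in E_{d+3}$. Starting from $n_0\in E_1$, we obtain $m_{2i}\in E_{3i+2}$ and $m_{2i+1}\in E_{3i+3}$. So $m_i\in E_{\lceil3j/2\rceil}$ for all $i<j$.

If the frame is part of the input, add $W$ to the input size in the definition of $E_d$. The degrees and coefficients of all our polynomials are polynomial in $W$, so each $E_d$ with $d\ge1$ remains closed under them. Since $W$ is singly exponential, this costs one exponential in total.

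*Case 4.* Inside a component of a flat arena, the play is forced until someone leaves. We may therefore replace the play in a component by one exchange. Eve announces the time and edge of her first exit, or that she will not exit. Adam accepts, or names an earlier exit of his own. At a state on no cycle, the owner must exit at once. A strategy of Eve determines her announcements, and Adam's replies enumerate its outcomes, so the winner is unchanged.

A play consists of at most $|S|$ exchanges. Each path quantifier thus becomes a fixed block of guarded first-order quantifiers over $\mathbb N$. The guards, and the state of the path at a given time, are defined by fixed formulas that use $<$ and congruences modulo a common multiple of the cycle lengths. Representing times by quotient and remainder removes the congruences. The usual translation of LTL now yields a sentence of polynomial size over $(\mathbb N,<)$, whose first-order theory is in PSPACE [10]. ∎

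## B Additional Proofs for Section 5

Let $d=h(j)$. Fix a deterministic one-tape Turing machine $M$ for a $d$-EXPSPACE-complete language. On input $x$ it uses fewer than $\exp_d(n)$ cells, where $n>|x|$ is polynomial in $|x|$. We include the head and the control state in the cell contents. The next content of a cell is then determined by the cell and its neighbours.

We first describe a game on finite words and then play it in $\mathcal F$.

### B.1 Nested Counters

We use ordered forests whose roots have level $d$ and whose leaves have level $0$. The children of a node of level $i+1$ have level $i$, and the roots count as siblings. Nodes of level $d-1$ are labelled with cell contents, and nodes of lower level with bits. Each leaf also carries an $n$-bit *value*. A forest is written as a word in preorder, with one letter per node that records its level and these data.

Leaves are *sound*. A node of level $i+1$ is sound if its children are sound and have the values $0,1,\dots,\exp_{i+1}(n)-1$, in this order. If $i+1<d$, its value is the number whose binary digits are the labels of its children, least significant first. A sound root spells a tape with $\exp_d(n)$ cells.

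A word is a *candidate* if it satisfies the following conditions.

1. It lists a nonempty forest as above.
2. All nodes of level $1$ are sound.
3. Let $Y$ have a level between $1$ and $d-1$. If $Y$ is a first child, all its children are labelled $0$. All its children are labelled $1$ exactly if $Y$ is a last child.
4. The first root spells the initial configuration on $x$, padded with blanks. The last root contains the accepting state.

Suppose that the parent of $y$ has a next sibling. If $y$ has level $d-1$, let $\mathrm{next}(y)$ be the next cell content, computed from $y$ and its adjacent siblings. Otherwise let $\mathrm{next}(y)$ be the label of $y$, flipped if all earlier siblings are labelled $1$.

### B.2 The Comparison Game

The game is played on a candidate. Each round consists of an *opening* and an *answer*, which select two nodes of the same level.

- In round 1, Adam opens with a node $y$ whose parent has a next sibling $Y'$. The *required label* is $\mathrm{next}(y)$.
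- In a later round, the opponent of the previous answerer opens with a child $y$ of one of the two nodes just selected. The other node is called $Y'$. The required label is the label of $y$.

The answer is a child $y'$ of $Y'$. If opener and answerer are different players, $y'$ must have the required label. If they are the same player, it must not have that label.

A player without a legal move loses. The game ends when $y$ and $y'$ are leaves, and the last answerer wins exactly if their values agree. There are at most $d$ rounds.

A *schedule* fixes who answers in each round. For each round after the first, it also fixes whether the opening is below the left or the right node.

**Lemma 11.** *Under every schedule, $M$ accepts $x$ if and only if Eve wins on some candidate.*

*Proof.* Consider an opening $y$ such that its parent and $Y'$ are sound. Let $y^*$ be the unique child of $Y'$ with the value of $y$. We claim that the opener wins exactly if $y^*$ does not have the required label.

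We use induction on the level of $y$. After a legal answer $y'$, the answerer wins exactly if $y'=y^*$. For leaves, this is the rule of the game. At higher levels, the induction hypothesis says that the next opener wins exactly if two corresponding children of $y$ and $y'$ have different labels, that is, if the values of $y$ and $y'$ differ. So the answerer wins exactly if $y^*$ is a legal answer. For either choice of the answerer, this is the claim.

If $M$ accepts, the sound encoding of its computation is a candidate, and Eve wins on it by the claim.

Conversely, suppose that Eve wins on a candidate. Level $1$ is sound by condition 2. Assume that level $i<d$ is sound, and apply the claim to all first-round openings of level $i-1$. It shows that from each node of level $i$ to its next sibling the value increases by one, modulo $\exp_{i+1}(n)$. By condition 3, level $i+1$ is sound.

Hence all roots are sound. The claim for openings of level $d-1$ shows that consecutive roots follow the rule of $M$. By condition 4, $M$ accepts. ∎

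### B.3 Distributing the Moves over the Quantifiers

Write $o_L,o_R$ for openings and $a_L,a_R$ for answers, on the left and on the right. Each round is $o_La_R$ or $o_Ra_L$, and the first is $o_La_R$. Each of $Q_1,\dots,Q_j$ will play one *group* of moves, using one edge of a chain for each move.

| Group | Moves | Chain |
|---|---|---|
| $\mathsf P$ | $o_L\,a_R$ | $ee$, for a fork edge $e$ on a cycle |
| $\mathsf L$ | $o_L\,a_R\,o_R$ | late |
| $\mathsf E$ | $a_L\,o_L\,a_R$ | early |
| $\mathsf D$ | $a_L\,o_L\,a_R\,o_R$ | double |

Within a group, legal moves select strictly increasing positions. This is because a node precedes its children, and the left subtree precedes the right one.

In the four cases of Theorem 3 we use the following $j$ groups. If the last group ends with $o_R$, we append one *free answer* $a_L$, which the LTL body will handle.

| Groups | Moves, including the free answer | Rounds |
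|---|---|---|
| $\mathsf P^j$ | $2j$ | $j$ |
| $\mathsf P^{j-1}\mathsf L$ | $2j+2$ | $j+1$ |
| $\mathsf{LELE}\cdots$ | $3j$ for even $j$, and $3j+1$ for odd $j$ | $\lceil3j/2\rceil$ |
| $\mathsf L\,\mathsf D^{j-1}$ | $4j$ | $2j$ |

A move belongs to the player who owns its edge in the arena of the quantifier. We need Adam to open first, and each later opener to be the opponent of the preceding answerer.

Inside a group, an answer followed by an opening always corresponds to two edges with different owners. We choose an arena that separates these pairs. If the group begins with an opening, we swap the players if necessary, so that the correct player makes it. This defines $Q_1,\dots,Q_j$ and a schedule with $d$ rounds.

### B.4 Playing the Game in the Frame

**The Word.** Since $\mathcal F$ is not flat, some state $s$ lies on two simple cycles that leave it by different edges. We read them as the bits $0$ and $1$. The path $\pi_0$ follows a fixed shortest path to $s$ and then runs through these cycles.

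A letter with binary representation $b_1\dots b_m$, padded so that $m\ge|S|$, is written as the *block*

$$1\,1\,0\;b_1\,0\;b_2\,0\cdots b_m\,0.$$

The last block is followed by $0^\omega$. The pattern $11$ occurs only at the start of a block, so a fixed LTL formula $\mathit{start}$ defines these times.

The operator $\chi\mapsto\bigcirc(\neg s_{\pi_0}\,\mathcal U\,(s_{\pi_0}\wedge\chi))$ moves to the next bit. The same operator with $\mathit{start}$ in place of $s_{\pi_0}$ moves to the next block. These operators give formulas of polynomial size for the level, the label and the value bits $\mathit{bit}_1,\dots,\mathit{bit}_n$ of a block. They also give a formula $\mathit{cand}$ of polynomial size stating that $\pi_0$ encodes a candidate. Note that condition 2 only compares values in adjacent blocks.

**The Moves.** Consider a quantifier with chain $e_1\dots e_k$, where $e_i=(z_i,t_i)$. Choose a successor function $g_i:S\to S$ as follows. It sends $z_i$ to a successor other than $t_i$ from which $z_i$ is reachable. It sends every other state that can reach $z_i$ one step along a shortest path to $z_i$. Put $g_{k+1}=g_k$.

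The path of this quantifier is read in phases $1,\dots,k+1$. In phase $i\le k$, consider the first step that departs from $g_i$.

- If there is no such step, the owner of $e_i$ forfeits.
- If the step is not $e_i$, the player who takes it forfeits.
- If the step is $e_i$, taken from time $\tau$ to $\tau+1$, it selects the first block of $\pi_0$ that starts after $\tau$. If this block does not exist or is not a legal move, the owner of $e_i$ forfeits. Otherwise phase $i+1$ begins.

In phase $k+1$, the first player to depart from $g_{k+1}$ forfeits. We read $\pi_1,\dots,\pi_j$ in this order, and stop as soon as a player forfeits or the comparison game ends. If the free answer is outstanding after $\pi_j$, its player wins exactly if some legal answer has the value of the opened leaf.

Every legal move can be carried out. Phase $i$ begins in a state that can reach $z_i$, and under $g_i$ the path visits $z_i$ at least once in any $|S|$ consecutive times. The first block is a root and is never a legal move. Moreover, legal moves increase within a group. So if block $p$ is a legal move, the phase begins no later than block $p-1$ does. That block lasts at least $|S|$ steps, and the owner of $e_i$ can take $e_i$ during it.

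The winner of the comparison game can thus follow the functions $g_i$ and take the edges $e_i$ as a winning strategy prescribes. This player never forfeits, and so also wins the successive games on $\pi_1,\dots,\pi_j$.

**The Final Formula.** The frame, $j$ and $M$ are fixed. The phases, the selected blocks, the forest relations and the legality of moves are therefore defined by fixed first-order formulas over $(\mathbb N,<)$. Their unary predicates describe the states of the paths, $\mathit{start}$, the levels and the labels.

Every such first-order sentence has an equivalent LTL formula at time $0$, by Kamp's theorem in the future-only form of [12]. Substituting our LTL formulas for the predicates keeps the size polynomial. Only two tests involve the $n$-bit values.

First, suppose that the game ends with two selected leaves. There are fixed sentences $\mathit{left}(X)$ and $\mathit{right}(X)$ saying that a predicate $X$ holds at the start of the respective block. The values agree exactly if

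$$\bigwedge_{i=1}^n\big(\mathit{left}(\mathit{bit}_i)\leftrightarrow\mathit{right}(\mathit{bit}_i)\big).$$

Second, suppose that the free answer is outstanding. Nobody has forfeited, and $g_{k+1}$ avoids $e_k$. So the last opening was made by the last occurrence of $e_k$ on $\pi_j$, which a fixed LTL formula $\mathit{mark}$ identifies. All possible answers lie in the left subtree, so their blocks start before this time. At the start of such a block, the formula

$$\mathit{same}=\bigwedge_{i=1}^n\Big(\mathit{bit}_i\leftrightarrow\Diamond\big(\mathit{mark}\wedge\bigcirc(\neg\mathit{start}\ \mathcal U\ (\mathit{start}\wedge\mathit{bit}_i))\big)\Big)$$

says that it has the value of the opened leaf. We substitute $\mathit{same}$ for $X$ in the fixed sentence "some legal answer satisfies $X$".

A Boolean combination of these formulas gives an LTL formula $\mathit{win}$, computable in polynomial time, which states that Eve wins.

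### B.5 Lower Bound Proof

**Proof of Theorem 10.** By B.3 and B.4, the formula

$$\exists\pi_0.\ Q_1\pi_1\cdots Q_j\pi_j.\ \mathit{cand}\wedge\mathit{win}$$

holds exactly if Eve wins the comparison game on some candidate. By Lemma 11, this is the case exactly if $M$ accepts $x$. ∎

## C Additional Material for Section 3

**Proof of Theorem 3.** Beutner and Finkbeiner [3, 4] show that linear formulas with $k$ non-simple and $l\ge1$ simple quantifiers can be checked in $(2k+l-1)$-EXPSPACE. Since $k+l=j+1$, this places $\mathrm{MC}_j(\mathcal F)$ in $2j$-EXPSPACE. The other upper bounds are Theorem 9, and the lower bounds are Theorem 10. ∎

**Proof of Corollary 4.** The order of moves in our arenas is the one that [3] uses to evaluate a step of a concurrent structure. Give each intermediate node the label of the state in which its step began, and replace $\bigcirc$ by $\bigcirc^{|\Xi|}$ in the body. Every label is then repeated $|\Xi|$ times on every path, so the truth value is unchanged. Appendix A eliminates one arena at a time and never uses that the arenas share a graph. The $2j$-EXPSPACE bound of [3, 4] already covers concurrent structures. This gives the upper bounds.

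In a transparent frame, two consecutive states determine the arena edges between them. A fork edge on a cycle of an arena therefore yields a state with two distinct successors from which it is reachable again. This is what the encoding of $\pi_0$ requires. For the same reason, the phases of B.4, now taken in the arenas, remain first-order definable from the paths, and $\mathit{mark}$ remains a fixed LTL formula. Pad each block so that it lasts at least as many steps as the largest arena has nodes. The proof of Theorem 10 then applies. ∎
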